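# Subspace Newton's Method for $\ell_0$-Regularized Least Squares with Box Constraint Terminates in $\log^*$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an additive constant, the number of steps that the undamped subspace Newton iteration takes on noise-free compressed sensing instances of box-constrained $\ell_0$-regularized least squares. One $m\times n$ Gaussian matrix is used in all steps. The signal has $s$ nonzero entries of comparable size, each on a bound or separated from the bounds. If $m$ exceeds a constant multiple of $s\log(en/s)$, then with high probability the iteration started at zero reaches the global minimizer exactly after $T$ steps, where
$$\log^*m-\log^*(m/s)-2\le T\le\log^*m-\log^*(m/s)+6 .$$
Here $\log^*$ is the iterated logarithm. The upper bound also holds for hard thresholding pursuit. We show that the restricted isometry property alone cannot improve the classical bound $O(\log s)$. We also show that, for bounded $m/s$, the corresponding first-order method needs $\Omega(\log\log s)$ steps merely to find the support.

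## 1 Introduction

Recovering a sparse vector from few linear measurements is the basic task of compressed sensing [2], and bounds on the entries are often known in advance. We consider the model
$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\lambda\|x\|_0\quad\text{s.t.}\ -l\le x\le u,\qquad f(x):=\tfrac12\|Ax-b\|^2, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $b=Ax^*$, and $x^*$ has $s$ nonzero entries.

First-order methods for such problems include iterative hard thresholding [3] and its box-constrained version (PIHT, [4]). Second-order methods guess a support from a gradient step and solve a Newton system on it. Examples are subspace pursuit [5], hard thresholding pursuit (HTP, [6]), the primal-dual active set method [7], SDAR [8], NHTP [9] and NL0R [10]. Ye and Li [1] extended NL0R to box constraints and proved local quadratic convergence. For a quadratic $f$, a local result says only that the method stops once the index sets are correct. The real cost is the number of steps needed to get there. In the noise-free tests of [1], where $s$ and $m$ are proportional to $n$, the average count stays between 4 and 6 as $n$ grows from 5000 to 30000.

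The published global bounds known to us grow much faster. Let $\varrho$ be the ratio of the largest to the smallest nonzero modulus in $x^*$. Under the restricted isometry property (RIP) or similar conditions, these bounds are $O(\log s+\log\varrho)$ [5, 6, 8] and $O(s)$ [5, 11]. A bound free of $s$ is proved in [8] under a coherence condition, which requires $m\gtrsim s^2$ for Gaussian matrices. For bounded $\varrho$, a single thresholding step succeeds when $m\gtrsim s\log n$. Neither of the last two facts applies when $m/s$ is bounded.

This raises the question of how the number of Newton steps really depends on the problem size. We answer it in three parts.

First, at the optimal order of $m$, the number of steps is $\log^*m-\log^*(m/s)+O(1)$ (Theorem 1). For bounded $m/s$ this is $\log^*s+O(1)$, so the count is unbounded but grows too slowly to be observed. Strict complementarity is not needed.

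Second, the upper bound holds for HTP (Theorem 2). With one split of the rows, every fixed signal is recovered from $O(s\log(en/s))$ measurements by $\log\varrho+\log^*s+O(1)$ least squares solves.

Third, both the random matrix and the Newton step matter. Some RIP matrices force $\Omega(\log s)$ steps, and PIHT needs $\Omega(\log\log s)$ steps on Gaussian matrices with bounded $m/s$ (Section 5).

The reason for the rate is simple. If a fraction $\epsilon$ of the support is wrong, a fresh Gaussian matrix would perturb each entry by noise of variance about $\epsilon$, leaving a fraction $\exp(-c/\epsilon)$ wrong. Decay of this kind is used with fresh measurements in adaptive sparse recovery [12], and the Gaussian noise picture underlies [13]. The difficulty is that the matrix is not fresh.

We build on the conditioning method of Bolthausen [14] and Bayati and Montanari [15], which handles matrix-vector products. It has been extended to smooth strongly convex saddle point updates [16] and applied to iterated linear programs [17]. Here the selection of indices is discontinuous, and the iteration must be followed until no wrong index is left. We use the fact that conditioning on Newton steps tilts the Gaussian law by a product of determinants, as in the Kac–Rice formula [18]. We show that this tilt costs a factor independent of the dimension.

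Our results concern noise-free data and the Newton system of [1] with unit step. The acceptance test and line search of [1] are not used, and the constant in the sample size is not optimized.

Section 2 describes the iteration and its behavior under the RIP. Section 3 develops the conditioning argument. Section 4 proves the main theorems, Section 5 gives the two comparisons, and Section 6 concludes.

**Notations.** For $U\subseteq\{1,\dots,n\}$, $\overline U$ is its complement and $\mathbb R^U$ is the space of vectors supported in $U$. The projection of $x$ onto $\mathbb R^U$ is $x_U$, and $E_U:=\{x_U:x\in E\}$ for a subspace $E$. The orthogonal projector onto $E$ is $\Pi_E$. We write $A_U$ for a column submatrix and $Q_{UU}$ for a principal submatrix. The norm $\|\cdot\|$ is Euclidean or spectral. Logarithms are natural, and $\log^*a$ is the number of times $\log$ must be applied to $a$ to reach a value at most 1. The letters $c,C$ denote positive absolute constants. Standard bounds on $\chi^2$ tails, nets and singular values of Gaussian matrices are used as in [19].

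## 2 The Newton iteration and its properties

### 2.1 Formulation

The entries of $A$ are independent $N(0,1/m)$ variables, and $x^*$ is deterministic. Put $Q:=A^\top A$, $S_*:=\operatorname{supp}(x^*)$ and $\theta:=\sqrt{2\lambda}$. The columns of $A$ have norm close to 1, so we take $\tau=1$ in the $\tau$-stationary equation of [1]. Once the index sets are frozen, this equation is linear and one Newton step solves it.

**Algorithm 1** (undamped subspace Newton's method).

- **S0.** Set $x^0=0$ and $k=0$.
- **S1.** Compute $z^k=x^k-\nabla f(x^k)$ and $\Theta_k=\{i:-l_i<z_i^k<u_i,\ |z_i^k|\ge\theta\}$.
- **S2.** Set $x_i^{k+1}=u_i$ if $z_i^k\ge u_i$, $x_i^{k+1}=-l_i$ if $z_i^k\le-l_i$, and $x_i^{k+1}=0$ if $|z_i^k|<\theta$. Choose the entries in $\Theta_k$ so that $\nabla_{\Theta_k}f(x^{k+1})=0$.
- **S3.** Increase $k$ by one and return to S1.

Intermediate iterates are allowed to leave the box.

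**Assumption 1.** For some $R\ge2$ we have $2\theta\le l_i,u_i\le R\theta$ for all $i$. The signal $x^*$ is feasible, and $|x_i^*|\ge2\theta$ on $S_*$. Each $x_i^*$ either equals one of its bounds or has distance at least $\theta$ from both.

Throughout the paper we suppose that
$$m\ge C_0R^2s\log(en/s),\qquad s\ge s_0(R),\tag{2.1}$$
and we put
$$\delta:=\frac{\eta}{8R},\qquad K:=\lfloor\sqrt{\log s}\rfloor .$$
Here $\eta$ is a small absolute constant, fixed in (4.1). The absolute constant $C_0$ is large in terms of $\eta$, and $s_0(R)$ is sufficiently large.

By the RIP of Gaussian matrices [2, Chapter 9], the event
$$\mathcal R:=\{\|(Q-I)_{UU}\|\le\delta\ \text{ for all }|U|\le4s\}$$
has probability at least $1-e^{-s}$.

It is convenient to describe an iterate by its free set and by its error on the remaining coordinates.

**Definition 1.** A *state* is a pair $(S,v)$ with $v\in\mathbb R^{\overline S}$ and $|S\cup\operatorname{supp}(v)|\le2s$. If $Q$ is positive definite on $\mathbb R^S$, the state determines vectors $e$ and $w$ by
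$$e_{\overline S}=v,\qquad (Qe)_S=0,\qquad w:=Qe-e .$$

It follows that
$$e=v-w_S,\qquad Qe=v+w_{\overline S}. \tag{2.2}$$
On $\mathcal R$, every state and every $U$ with $|U|\le2s$ satisfy
$$\|e-v\|\le\delta\|e\|,\qquad \|v\|\le\|e\|\le2\|v\|,\qquad \|w_U\|\le2\delta\|v\|. \tag{2.3}$$

**Definition 2.** A *scheme* consists of a finite set of states, a deterministic initial state $(S_0,v^0)$, and a Borel map $\Phi$ from $\mathbb R^n$ to the states that is locally constant outside a closed Lebesgue null set. It evolves by $(S_{k+1},v^{k+1})=\Phi(w^k)$, where $e^k,w^k$ are the vectors of the state $(S_k,v^k)$. Put
$$V_k:=\operatorname{supp}(v^k),\qquad T:=\min\{k:v^k=0\}.$$
The scheme is *regular* if, on $\mathcal R$, the following hold for all $k<T$.

- (R1) $\big|\bigcup_{t\le k}(S_t\cup V_t)\big|\le3s$.
- (R2) $\|v^{k+1}\|\le4\delta\|v^k\|$ and $|V_k|\le\eta^ks$.
- (R3) $\|v^t_{V_k}\|\le\eta^{k-t}\|v^t\|$ for all $t<k$.

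For Algorithm 1, take $S_0=\emptyset$, $S_{k+1}=\Theta_k$ and $v^k=(x^*-x^k)_{\overline{S_k}}$. Then $e^k=x^*-x^k$ and $w^k=z^k-x^*$. The next pair is a function of $w^k$ that is locally constant off finitely many hyperplanes. If this pair is too large to be a state, we replace it by the initial state. This defines a scheme, and Lemma 2.2 shows that it agrees with Algorithm 1 on $\mathcal R$. There, $T$ is the first $k$ with $x^k=x^*$.

### 2.2 Behavior under the restricted isometry property

Let $Z_{k+1}:=V_{k+1}\cup(S_{k+1}\setminus S_*)$ be the set of indices that step $k$ classifies wrongly.

**Lemma 2.1.** Under Assumption 1, Algorithm 1 satisfies $|w_i^k|\ge\theta$ for $i\in Z_{k+1}$, and $|v_i^{k+1}|\le2|w_i^k|$ for all $i$. Every nonzero entry of every $v^k$ has modulus in $[\theta,2R\theta]$.

*Proof.* If $z_i^k\ge u_i$ and $x_i^*\ne u_i$, then $w_i^k\ge u_i-x_i^*=|v_i^{k+1}|\ge\theta$. The lower bound is treated in the same way. If $|z_i^k|<\theta$ and $i\in S_*$, then $v_i^{k+1}=x_i^*$ and $|w_i^k|\ge|x_i^*|-\theta\ge|x_i^*|/2\ge\theta$. If $i\in\Theta_k\setminus S_*$, then $|w_i^k|=|z_i^k|\ge\theta$. Finally, $v^0=x^*$, and each side of the box has length at most $2R\theta$. ∎

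**Lemma 2.2.** Under Assumption 1, the scheme of Algorithm 1 is regular. On $\mathcal R$ it never uses the replacement, and $x^*$ is the unique global minimizer of (1.1).

*Proof.* Work on $\mathcal R$. Suppose that $(S_k,v^k)$ is a state with $\|v^k\|\le(4\delta)^kR\theta\sqrt s$, as it is for $k=0$. For $U\subseteq Z_{k+1}$ with $|U|\le2s$, Lemma 2.1 and (2.3) give
$$\theta^2|U|\le4\delta^2\|v^k\|^2\le\eta^{2k+2}\theta^2s .$$
Hence $|Z_{k+1}|\le\eta^{2k+2}s$, and the next pair is a state. Also $\|v^{k+1}\|\le2\|w^k_{Z_{k+1}}\|\le4\delta\|v^k\|$. This closes the induction and proves (R1) and (R2). For $t<k$,
$$\|v^t_{V_k}\|\le2R\theta\sqrt{|V_k|}\le2R\|v^k\|\le2R(4\delta)^{k-t}\|v^t\|\le\eta^{k-t}\|v^t\|,$$
which is (R3).

Finally, $\phi(x^*)=\lambda s$, and any $x$ with $\|x\|_0>s$ has a larger value. If $\|x\|_0\le s$, then $\|x-x^*\|^2\ge8\lambda(s-\|x\|_0)$. Therefore $\phi(x)-\lambda s\ge(\frac{1-\delta}2-\frac18)\|x-x^*\|^2$. ∎

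## 3 Conditioning on the Newton steps

### 3.1 Reduction to a Gaussian model

Let $E\subseteq\mathbb R^n$ be a $k$-dimensional subspace with basis matrix $\mathbf E$, and write $P:=I-\Pi_E$. If $Q$ is positive definite on $E$, put
$$N(Q,E):=Q\mathbf E(\mathbf E^\top Q\mathbf E)^{-1}\mathbf E^\top Q,$$
with $N(Q,\{0\}):=0$. For $Q=A^\top A$ this matrix equals $A^\top\Pi_{AE}A$.

**Definition 3.** A *$k$-frame* is a pair $(E,N)$ in which $\dim E=k$, and $N$ is a positive semidefinite matrix of rank $k$ that is positive definite on $E$. Its *model matrix* is
$$\widetilde Q:=N+PB^\top BP,$$
where $B\in\mathbb R^{(m-k)\times n}$ has independent $N(0,1/m)$ entries.

We always have $k\le K$. Since $\widetilde Q\mathbf E=N\mathbf E$ and $N$ has rank $k$, we have $N(\widetilde Q,E)=N$. If $|S|\le2s$, then $B$ is almost surely injective on $P\mathbb R^S$. Hence $\widetilde Q$ is almost surely positive definite on $\mathbb R^S$.

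For a scheme, let $E_k:=\operatorname{span}(e^0,\dots,e^{k-1})$ and $P_k:=I-\Pi_{E_k}$. The next lemma excludes ties in the selection rule.

**Lemma 3.1.** For a fixed state with $v\ne0$, the vector $w$ computed from $Q$ has a density on $\mathbb R^n$.

*Proof.* We have $w_S=A_S^\dagger Av$ and $Ae=(I-A_SA_S^\dagger)Av$. Given $A_S$, the variables $w_S$ and $\|Ae\|^2$ are independent and have densities. The component of $Qe=v+w_{\overline S}$ along $v$ is $v\|Ae\|^2/\|v\|^2$. Given $A_S$ and $Av$, its component in $\mathbb R^{\overline S}\cap v^\perp$ is a nondegenerate Gaussian vector. ∎

The following proposition is the main tool. It says that an event which is unlikely for every model matrix remains unlikely along the true trajectory.

**Proposition 1.** Fix a regular scheme and $k\le K$. For each state $(S,v)$, consider the pairs $(Q',E)$ such that $\dim E=k$ and $Q'\succeq0$ is positive definite on $E$ and on $\mathbb R^S$. Let $\mathcal O(S,v)$ be a relatively open set of such pairs. Suppose that $\mathbb P\big((\widetilde Q,E)\in\mathcal O(S,v)\big)\le q$ for all $k$-frames and all states. Then
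$$\mathbb P\big(\mathcal R,\ \dim E_k=k,\ (Q,E_k)\in\mathcal O(S_k,v^k)\big)\le2e^{(k+1)^2}\sqrt q. \tag{3.1}$$

*Proof.* The case $k=0$ is immediate, so let $k\ge1$.

**Step 1: two auxiliary processes.** Let $\zeta^0,\zeta^1,\dots$ be independent standard Gaussian vectors, independent of $A$. In both processes $e^t$ agrees with $v^t$ outside $S_t$, and the next state is $\Phi(Qe^t-e^t)$. The free entries are determined by
$$(Qe^t)_{S_t}=\varepsilon\zeta^t_{S_t}\quad\text{(perturbed process)},\qquad e^t_{S_t}=\zeta^t_{S_t}\quad\text{(reference process)}.$$
Let $\mathbb P_\varepsilon$ and $\mathbb P_{\rm ref}$ be the two laws of $(A,e^0,\dots,e^{k-1})$. Let $\mathcal F$ be generated by $e^t,Ae^t,Qe^t$ for $t<k$. The states up to time $k$, the subspace $E:=E_k$, and the matrix $N:=A^\top\Pi_{AE}A$ are $\mathcal F$-measurable.

In the reference process, each observation $Ae^t$ or $A^\top(Ae^t)$ is linear in $A$. Its coefficients are determined by earlier observations and independent randomness. Gaussian conditioning [14, 15] therefore shows that, given $\mathcal F$, the matrix $A$ is distributed as
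$$\Pi_{AE}A+(I-\Pi_{AE})\widetilde AP. \tag{3.2}$$
Here the first term is $\mathcal F$-measurable and $\widetilde A$ is an independent copy of $A$.

In the perturbed process, the density of $e^t_{S_t}$ given $A$ and the past is
$$\det(Q_{S_tS_t})\,\varphi_\varepsilon\big((Qe^t)_{S_t}\big),$$
where $\varphi_\varepsilon$ is the $N(0,\varepsilon^2I)$ density on $\mathbb R^{S_t}$. In the reference process it is $\varphi_1(e^t_{S_t})$. Thus $d\mathbb P_\varepsilon/d\mathbb P_{\rm ref}$ is a positive $\mathcal F$-measurable factor times
$$J:=\prod_{t<k}\det Q_{S_tS_t}.$$
Bayes' formula and the Cauchy–Schwarz inequality give, for every event $\mathcal A$,
$$\mathbb P_\varepsilon(\mathcal A\mid\mathcal F)\le\frac{\mathbb E_{\rm ref}[J^2\mid\mathcal F]^{1/2}}{\mathbb E_{\rm ref}[J\mid\mathcal F]}\ \mathbb P_{\rm ref}(\mathcal A\mid\mathcal F)^{1/2}. \tag{3.3}$$

**Step 2: the cost of the determinants.** Let $U:=\bigcup_{t<k}(S_t\cup V_t)$, so that $E\subseteq\mathbb R^U$. Let $\mathcal G\in\mathcal F$ be the event that $\dim E=k$, $|U|\le3s$, and
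$$x^\top Nx+(1+\delta)\|Px\|^2\ge(1-\delta)\|x\|^2\quad\text{for all }x\in\mathbb R^U. \tag{3.4}$$
On $\mathcal R$ the first two conditions imply the third, because
$$x^\top Qx=x^\top Nx+\|(I-\Pi_{AE})APx\|^2 .$$

Work on $\mathcal G$ under $\mathbb P_{\rm ref}(\cdot\mid\mathcal F)$. By (3.4), $(E,N)$ is a $k$-frame. By (3.2), $Q$ is distributed as its model matrix. With probability at least $1/2$ we have $\|Bx\|^2\ge\|x\|^2/2$ on $\mathbb R^U$. In that case (3.4) gives
$$x^\top Qx\ge x^\top Nx+\tfrac12\|Px\|^2\ge\tfrac14\|x\|^2\quad\text{for all }x\in\mathbb R^U. \tag{3.5}$$

With $\sigma_i$ denoting singular values, define
$$\mathcal L:=\sum_{t<k}\sum_{i\le|S_t|}2\log\max\{\sigma_i(A_{S_t}),\tfrac12\}.$$
Then $J\le e^{\mathcal L}$, with equality when (3.5) holds. The vector of singular values is 1-Lipschitz in the Frobenius norm. Hence $\mathcal L$ is Lipschitz in the standard Gaussian matrix $\sqrt m\widetilde A$, with constant at most $4k\sqrt{2s/m}\le k$.

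Let $\mu$ be the conditional mean of $\mathcal L$. Gaussian concentration and the Gaussian Poincaré inequality [20] give $\mathbb Ee^{2\mathcal L}\le e^{2\mu+2k^2}$ and $\operatorname{Var}\mathcal L\le k^2$. By Chebyshev's inequality, (3.5) and $\mathcal L\ge\mu-2k$ hold together with probability at least $1/4$. So $\mathbb EJ\ge e^{\mu-2k}/4$, and the ratio in (3.3) is at most $4e^{k^2+2k}\le2e^{(k+1)^2}$. Therefore, for every $\varepsilon>0$,
$$\mathbb P_\varepsilon\big(\mathcal G,\ (Q,E_k)\in\mathcal O(S_k,v^k)\big)\le2e^{(k+1)^2}\sqrt q. \tag{3.6}$$

**Step 3: removing the perturbation.** Use the same $A$ and $\zeta^t$ for all $\varepsilon$, and suppose that the event in (3.1) occurs. Since $\dim E_k=k$, we have $v^t\ne0$ for $t<k$. There are finitely many states, so Lemma 3.1 shows that $\Phi$ is almost surely constant near each of $w^0,\dots,w^{k-1}$.

By induction on $t$, the perturbed process has the same states up to time $k$ for all small $\varepsilon$, and its vectors converge to $e^0,\dots,e^{k-1}$. By (R1) and the openness of $\mathcal O(S_k,v^k)$, the event in (3.6) then occurs for all small $\varepsilon$. Fatou's lemma gives (3.1). ∎

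We shall use $q=e^{-\sqrt s}$. The right sides of (3.1) then sum, over $k\le K$, to at most $\frac13e^{-\sqrt s/3}$.

### 3.2 One Newton step in the model

In this subsection a $k$-frame and a state are fixed, and $e,w$ are computed from $\widetilde Q$. Put
$$\kappa:=\frac{m-k-|S|}m,\qquad \psi(j):=\sqrt{\frac{j\log(en/j)+\sqrt s}m}.$$
The function $\psi$ is increasing on $(0,n]$.

**Lemma 3.2.** There is an absolute constant $C_1$, not depending on $\eta$, such that the following holds with probability at least $1-e^{-\sqrt s}$. The vector $\xi:=\widetilde Qe-Ne-\kappa Pe$ satisfies
$$\|\xi_U\|\le C_1\psi(|U|)\|e\|\qquad\text{whenever }1\le|U|\le2s. \tag{3.7}$$

*Proof.* Put $G:=B^\top B$, $X:=B_S$ and $Y:=B_{\overline S}$. For any $p\in\mathbb R^n$, let $d:=(Gp)_S+p_{\overline S}$. Solving for $p_S$ gives $Gp-\kappa p=Md$, where
$$M:=\begin{bmatrix}I-\kappa(X^\top X)^{-1}&\kappa X^\dagger Y\\ (X^\dagger Y)^\top&Y^\top(I-XX^\dagger)Y-\kappa I\end{bmatrix}.$$

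Let $a\in\mathbb R^S$ and $a'\in\mathbb R^{\overline S}$ be fixed unit vectors. Standard properties of Wishart matrices [21] give
$$\frac m{a^\top(X^\top X)^{-1}a}\sim\chi^2_{\kappa m+1},\qquad m\|(I-XX^\dagger)Ya'\|^2\sim\chi^2_{\kappa m}.$$
Given $X$, the variable $a^\top X^\dagger Ya'$ is centered Gaussian with variance $a^\top(X^\top X)^{-1}a/m$. Use the tail bounds for these variables, and polarization in the two diagonal blocks. For arbitrary fixed unit vectors $a,a'\in\mathbb R^n$ we obtain
$$\mathbb P\big(|a^\top Ma'|>C\sqrt{r/m}\big)\le Ce^{-r},\qquad1\le r\le cm. \tag{3.8}$$

The deterministic subspace
$$\mathcal D:=\operatorname{span}(v)+E_S+E_{\overline S}+(\operatorname{range}N)_S$$
has dimension at most $3k+1$. For each $U$ of size $j\le2s$, apply (3.8) on $\frac14$-nets of the unit spheres of $\mathbb R^U+E$ and of $\mathcal D$. There are at most $(en/j)^j$ sets $U$, and at most $9^{j+4k+1}$ pairs of net points for each. Take $r=C'(j\log(en/j)+\sqrt s)$ with a large absolute $C'$. This is allowed by (2.1). Since $k\le\sqrt s$, a union bound shows that, with probability at least $1-e^{-\sqrt s}$,
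$$\|(Md)_U\|+\|\Pi_EMd\|\le C\psi(|U|)\|d\|\qquad(d\in\mathcal D,\ 1\le|U|\le2s). \tag{3.9}$$

Now take $p=Pe$. Then
$$p_{\overline S}=v-(\Pi_Ee)_{\overline S},\qquad Gp=\widetilde Qe-Ne+\Pi_EGp .$$
Since $(\widetilde Qe)_S=0$, the corresponding $d$ lies in $\mathcal D$. Moreover $d=\kappa p_S+p_{\overline S}+(Md)_S$, and $\|(Md)_S\|\le\|d\|/2$ by (3.9) and (2.1). Hence $\|d\|\le2\|e\|$. Finally, $\xi=P(Gp-\kappa p)=Md-\Pi_EMd$, so (3.9) implies (3.7). ∎

The next lemma goes in the opposite direction: each step creates fresh noise. Let $I_*$ be the larger of $S_*\cap S$ and $S_*\setminus S$, so that $|I_*|\ge s/2$. Put
$$H:=\big(\operatorname{span}(v)+E+\operatorname{range}N\big)_{I_*},\qquad L:=\mathbb R^{I_*}\cap H^\perp .$$
Then $\dim H\le2k+1$.

**Lemma 3.3.** Let Assumption 1 hold.

(i) We have $w_{I_*}=h+\rho\omega$, where $h\in H$, $\rho\ge0$, and $\omega$ is uniform on the unit sphere of $L$ and independent of $(h,\rho)$. With probability at least $1-e^{-cs}$,
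$$\rho^2\ge\frac{s\|Pe\|^2}{17m}. \tag{3.10}$$

(ii) Let $y\ge1$ satisfy $\pi_y:=\exp(-137R^2y)\ge s^{-1/4}$. Then the following event has probability at most $e^{-\sqrt s}$:
$$\|Pe\|^2>\frac{\theta^2m}{4y},\qquad\|w_{S_*}\|<\frac{\theta\sqrt s}2,\qquad\#\Big\{i\in S_*:|x_i^*+w_i|\le\frac{3\theta}4\Big\}<\frac{\pi_ys}{16}. \tag{3.11}$$

*Proof.* (i) The subspace $L$ is orthogonal to $v$, $E$ and $\operatorname{range}N$. It lies in $\mathbb R^S$ or in $\mathbb R^{\overline S}$. Let $O$ be an orthogonal map that fixes $L^\perp$ pointwise. Replacing $B$ by $BO^\top$ preserves its law, and it changes $\widetilde Q$ to $O\widetilde QO^\top$ and $w$ to $Ow$. This proves the representation, with $h=\Pi_Hw$ and $\rho=\|\Pi_Lw\|$.

To prove (3.10), note that $e$ minimizes $x^\top Nx+\|BPx\|^2$ over $v+\mathbb R^S$, and that $P$ preserves $L^\perp$. Let $B_L$ be the restriction of $B$ to $L$. Except with probability $e^{-cs}$, the singular values of $B$ on $\mathbb R^S+\operatorname{span}(v)+E+L$ lie in $[\frac12,2]$. A standard Gaussian vector of dimension $\dim L$ has squared norm at least $s/4$, except with probability $e^{-cs}$.

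**Case 1: $I_*\subseteq\overline S$.** Then $e\perp L$, and $e$ and $BPe$ are independent of $B_L$. Thus $\Pi_Lw=B_L^\top BPe$ is conditionally an isotropic Gaussian vector in $L$ with variance $\|BPe\|^2/m$. This gives $\rho^2\ge s\|Pe\|^2/(16m)$.

**Case 2: $I_*\subseteq S$.** Write $e=e'+e''$ with $e''=\Pi_Le=-\Pi_Lw$. Minimizing first over $e''$ gives $e''=-B_L^\dagger BPe'$. It also shows that $e'$ minimizes
$$x^\top Nx+\|(I-B_LB_L^\dagger)BPx\|^2\quad\text{over }v+(\mathbb R^S\cap L^\perp).$$
Condition on $B_L$ and on the restriction of $(I-B_LB_L^\dagger)B$ to $L^\perp$. These determine $e'$. The vector $B_Le''=-B_LB_L^\dagger BPe'$ is then an isotropic Gaussian vector in the range of $B_L$, with variance $\|Pe'\|^2/m$. Hence $\rho^2\ge s\|Pe'\|^2/(16m)$. Since $\|Pe\|^2=\|Pe'\|^2+\rho^2$, we obtain (3.10).

(ii) Rescale so that $\theta=1$, and put $\nu:=\rho/\sqrt{|I_*|}$. Inequality (3.10) and the first two conditions in (3.11) imply
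$$\frac1{68y}\le\nu^2\le1,\qquad\#\{i\in I_*:|h_i|\le1\}\ge\frac s4 .$$
Condition on $(h,\rho)$ with these properties. For a standard Gaussian $\gamma\in\mathbb R^{I_*}$ we can write
$$\rho\omega=\chi\nu(\gamma-\Pi_H\gamma),\qquad\chi:=\sqrt{|I_*|}\big/\|\Pi_L\gamma\|.$$

Call $i\in I_*$ *marked* if $|h_i|\le1$ and $|x_i^*+h_i+\nu\gamma_i|\le1/4$. When $|h_i|\le1$, this asks that $\gamma_i$ lie in an interval of length at least $1/2$ inside $[-2R/\nu,2R/\nu]$. Its probability is at least $\frac16\exp(-136R^2y)\ge\pi_y$.

The $\gamma_i$ are independent and $\pi_ys\ge s^{3/4}$. By the Chernoff bound and $\chi^2$ tail bounds, the following hold except with probability $\exp(-cs^{2/3})$, provided $s\ge s_0(R)$:

- at least $\pi_ys/8$ indices are marked;
- $\|\Pi_H\gamma\|^2\le s^{2/3}$;
- $|\chi-1|\le1/(8R)$.

A marked index has $|\nu\gamma_i|\le2R$, so
$$|x_i^*+w_i|\le\tfrac14+\tfrac14+2|(\Pi_H\gamma)_i| .$$
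The last term exceeds $1/4$ for at most $64s^{2/3}\le\pi_ys/16$ indices. Hence the third condition in (3.11) fails. The exceptional probabilities sum to less than $e^{-\sqrt s}$. ∎

## 4 Convergence analysis

We now fix the constants
$$\Lambda:=\max\{51,16C_1\},\qquad\eta:=(20\Lambda)^{-4}. \tag{4.1}$$
Note that $\Lambda^K=s^{o(1)}$. The first lemma replaces the uniform bound on $\|w_U\|$ in (2.3) by one that improves as $U$ shrinks.

**Lemma 4.1.** For a regular scheme, the following holds with probability at least $1-\frac23e^{-\sqrt s/3}$. The event $\mathcal R$ occurs. For all $k\le K$ with $k<T$, we have $\dim E_k=k$, $\|P_ke^k\|>\|e^k\|/2$, and
$$\|w_U^k\|\le100\Lambda\delta\max_{t\le k}\|v_U^t\|+\Lambda^{k+1}\psi(|U|)\|v^k\|\qquad(1\le|U|\le2s). \tag{4.2}$$

*Proof.* The failure of (3.7) is an open condition on the pair (matrix, subspace). By Lemma 3.2 and Proposition 1, we may therefore assume that $\mathcal R$ occurs and that, whenever $k\le K$ and $\dim E_k=k$,
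$$Qe^k=N(Q,E_k)e^k+\kappa P_ke^k+\xi^k,\qquad\|\xi^k_U\|\le C_1\psi(|U|)\|e^k\|. \tag{4.3}$$
The rest of the proof is deterministic. Define
$$a_t(U):=\frac{\|v^t_U\|}{\|v^t\|},\qquad D_k(U):=\max\big\{\|x_U\|+\|(Qx)_U\|:x\in E_k,\ \|x\|\le1\big\}.$$
We prove by induction that $\dim E_k=k$ and
$$D_k(U)\le\sum_{t<k}\Lambda^{k-t}\big(a_t(U)+\psi(|U|)\big)\qquad(1\le|U|\le2s). \tag{4.4}$$
This is trivial for $k=0$. Assume it for some $k\le K$ with $k<T$, and drop the index $k$ from $S,v,e,w,\xi$.

*The current step.* We have $N(Q,E_k)e=Qx$ for the vector $x\in E_k$ with $Ax=\Pi_{AE_k}Ae$. By (R1) and $\mathcal R$, $\|x\|\le2\|e\|$. Equations (2.2) and (4.3) give
$$(1-\kappa)v+\kappa w_S+w_{\overline S}=Qe-\kappa e=Qx-\kappa\Pi_{E_k}e+\xi .$$
Use $\kappa\ge1/2$, $2(1-\kappa)\le6s/m\le\delta$ and $\|e\|\le2\|v\|$. This yields
$$\frac{\|w_U\|}{\|v\|}\le\delta a_k(U)+12D_k(U)+4C_1\psi(|U|). \tag{4.5}$$
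By (R2), $\|v^k\|a_t(U)\le(4\delta)^{k-t}\|v^t_U\|$. Substituting (4.4) into (4.5) now gives (4.2), because
$$\delta+12\sum_{i\ge1}(4\Lambda\delta)^i\le100\Lambda\delta,\qquad24\Lambda^k+4C_1\le\Lambda^{k+1}.$$

*Distance from the earlier errors.* By (R3), $a_t(V_k)\le\eta^{k-t}$. By (R2), (2.1) and the inequality $\eta^k(1+k\log(1/\eta))\le2\eta^{k/2}$, we have $\psi(|V_k|)\le\eta^{k/4}+s^{-1/4}$. Hence
$$D_k(V_k)\le2\sum_{i\ge1}(\Lambda\eta^{1/4})^i+2\Lambda^Ks^{-1/4}\le\tfrac14 .$$
Since $v$ is supported in $V_k$, it follows that $\|\Pi_{E_k}v\|\le\|v\|/4$. By (2.3), $\|\Pi_{E_k}e\|\le(\frac14+\delta)\|e\|$. Thus $\|P_ke\|>\|e\|/2$ and $\dim E_{k+1}=k+1$.

*The next subspace.* A vector of norm at most 1 in $E_{k+1}$ can therefore be written as $x'+\alpha e$, with $x'\in E_k$, $|\alpha|\|e\|\le2$ and $\|x'\|\le3$. By (2.2), $\|e_U\|+\|(Qe)_U\|\le2\|v_U\|+2\|w_U\|$. Together with (4.5), this gives
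$$D_{k+1}(U)\le51D_k(U)+8a_k(U)+16C_1\psi(|U|)\le\Lambda\big(D_k(U)+a_k(U)+\psi(|U|)\big).$$
So (4.4) holds for $k+1$. ∎

Put
$$\Delta:=\log^*m-\log^*(m/s).$$
For $a>0$ we have $\log^*(a^2)\le\log^*(e^a)=\log^*a+1$. Hence
$$\log^*m\le\max\{\log^*s,\log^*(m/s)\}+1. \tag{4.6}$$
In particular $\Delta\le\log^*s$, and $\Delta+6\le K$.

**Lemma 4.2.** Consider a trajectory that satisfies (R2) and $\|v^0\|\le R\theta\sqrt s$. Suppose that, for all $k\le K$ with $k+1<T$,
$$\theta\sqrt{|V_{k+1}|}\le\|v^{k+1}\|\le4\Lambda^{k+1}\psi(|V_{k+1}|)\|v^k\|. \tag{4.7}$$
Then $T\le\Delta+6$.

*Proof.* Suppose that $T\ge\Delta+7$. For $k\le\Delta+6$ define
$$y_k:=\theta^2m/\|v^k\|^2 .$$
By (R2) and (2.1), this sequence increases, $y_k\ge\eta^{-2k}C_0\log(en/s)$, and $y_1\ge m/s$. The first inequality in (4.7) gives $y_{k+1}\le m$ and $|V_{k+1}|\le m/y_{k+1}\le s$.

Put $Y_k:=y_k/(48\Lambda^{2k+2})$. The second inequality in (4.7) and the monotonicity of $\psi$ give
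$$3Y_k\le y_{k+1}\psi(m/y_{k+1})^2\le\log(en/s)+\log y_{k+1}+y_{k+1}/\sqrt s .$$
If $C_0\ge(48\Lambda^2)^2$, then $Y_k\ge\max\{\log(en/s),\sqrt{y_k}\}$. So one of the last two terms is at least $Y_k$, which means that
$$y_{k+1}\ge\exp(\sqrt{y_k})\qquad\text{or}\qquad y_{k+1}\ge\sqrt s\,Y_k\ge s^{1/3}y_k .$$

Consider the steps $k=1,\dots,\Delta+5$. The second alternative occurs at most three times, since $m/s\le y_1\le y_{\Delta+6}\le m$. Hence the first occurs at least $\Delta+2$ times.

Put $\alpha_k:=\sqrt{y_k}/4\ge2$. The first alternative implies $\alpha_{k+1}\ge e^{\alpha_k}$, and we have $\alpha_1\ge\log(m/s)$. Therefore
$$\log^*\alpha_{\Delta+6}\ge\log^*(m/s)-1+\Delta+2=\log^*m+1 .$$
This contradicts $\alpha_{\Delta+6}\le m$. ∎

We can now prove the main result.

**Theorem 1 (number of Newton steps).** There is an absolute constant $C_0$, and for each $R\ge2$ there is $s_0(R)$, with the following property. Let $x^*$ be a fixed signal satisfying Assumption 1, with $s\ge s_0(R)$. Let $A$ have independent $N(0,1/m)$ entries, with $m\ge C_0R^2s\log(en/s)$. Then, with probability at least $1-e^{-\sqrt s/3}$, $x^*$ is the unique global minimizer of (1.1), and the first index $T$ with $x^T=x^*$ in Algorithm 1 satisfies
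$$\log^*m-\log^*(m/s)-2\ \le\ T\ \le\ \log^*m-\log^*(m/s)+6 .$$

*Proof.* By Lemma 2.2 the scheme is regular, and $x^*$ is the unique global minimizer on $\mathcal R$. Work on the event of Lemma 4.1.

*Upper bound.* Let $k\le K$ and $k+1<T$, and take $U=V_{k+1}$. By Lemma 2.1, the first term on the right of (4.2) is at most
$$200\Lambda\delta R\theta\sqrt{|U|}\le\tfrac12\theta\sqrt{|U|}\le\tfrac12\|w^k_U\| .$$
Hence $\|w^k_U\|\le2\Lambda^{k+1}\psi(|U|)\|v^k\|$. Lemma 2.1 also gives $\theta\sqrt{|U|}\le\|v^{k+1}\|\le2\|w^k_U\|$. Thus (4.7) holds, and $T\le\Delta+6\le K$ by Lemma 4.2.

*Lower bound.* For a state with $v\ne0$, set $y=\theta^2m/\|v\|^2$. If $y\ge1$ and $\pi_y\ge s^{-1/4}$, define $\mathcal O(S,v)$ by (3.11). For all other states let it be empty. These sets are open, because the count in (3.11) is upper semicontinuous. By Lemma 3.3 and Proposition 1, we may discard a further event of probability at most $\frac13e^{-\sqrt s/3}$ and assume that $(Q,E_k)\notin\mathcal O(S_k,v^k)$ for all $k<T$.

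For $k<T$, let $y_k:=\theta^2m/\|v^k\|^2$ and $\beta_k:=548R^2y_k$. Then $y_k\ge m/(R^2s)\ge1$ and $\pi_{y_k}=e^{-\beta_k/4}$. The first condition in (3.11) holds by Lemma 4.1, and the second holds by (2.3).

If $\beta_k\le\log s$, the third condition must therefore fail. So step $k$ sets at least $\pi_{y_k}s/16$ entries of $S_*$ to zero, and each has $|x_i^*|\ge2\theta$. Thus $k+1<T$ and
$$y_{k+1}\le\frac{4m}s\,e^{\beta_k/4}\le4R^2y_k\,e^{\beta_k/4}.$$
It follows that $\beta_{k+1}\le\beta_k^2e^{\beta_k/4}\le e^{\beta_k}$.

Since $T$ is finite, there is a first $k<T$ with $\beta_k>\log s$. As $\|x^*\|^2\ge4\theta^2s$, we have $\beta_0\le137R^2m/s\le(m/s)^2$. Consequently
$$\log^*s-1\le\log^*\beta_k\le\log^*(m/s)+1+k\le\log^*(m/s)+T .$$
If $\log^*s\ge\log^*(m/s)$, this and (4.6) give $T\ge\Delta-2$. Otherwise $\Delta\le1$, and the bound is trivial. ∎

**Remark 1.** Since $\nabla f(x^*)=0$, strict complementarity fails at every entry of $x^*$ that lies on a bound. Theorem 1 allows all nonzero entries to lie there.

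**Remark 2.** In all noise-free tests of [1] one has $\Delta=0$, which agrees with the nearly constant counts reported there. The agreement is only qualitative. Those tests use safeguards and a varying $\lambda$, and their signal entries can come arbitrarily close to the bounds.

The argument uses little about the selection rule. In HTP [6] there is no box, $x^k$ minimizes $f$ over $\mathbb R^{S_k}$, and $S_{k+1}$ indexes the $s$ largest moduli in $z^k=x^k-\nabla f(x^k)$.

**Theorem 2 (hard thresholding pursuit).** Let $x^*$ be any fixed vector with $s$ nonzero entries, and now put $\theta:=\min_{i\in S_*}|x_i^*|$. Let $R\ge2$ and let (2.1) hold. Start HTP from a fixed set $S_0$, possibly empty, with $|S_0|\le s$ and $\|x^*_{\overline{S_0}}\|\le R\theta\sqrt s$. Then, with probability at least $1-e^{-\sqrt s/3}$, it reaches $x^*$ within $\Delta+6\le\log^*s+6$ steps.

*Proof.* HTP is a scheme with $v^k=x^*_{\overline{S_k}}$. Let $V:=V_{k+1}=S_*\setminus S_{k+1}$ and $F:=S_{k+1}\setminus S_*$. These sets have equal size, so $\|z^k_V\|\le\|z^k_F\|=\|w^k_F\|$. Hence
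$$\theta\sqrt{|V|}\le\|v^{k+1}\|\le\|z_V^k\|+\|w_V^k\|\le\sqrt2\,\|w^k_{V\cup F}\|. \tag{4.8}$$
On $\mathcal R$, (2.3) and (4.8) give $\|v^{k+1}\|\le4\delta\|v^k\|$, and then $|V|=|F|\le\eta^{2k+2}s$. This proves (R1) and (R2). Property (R3) follows from $\|v^t_{V_k}\|\le\|x^*_{V_k}\|=\|v^k\|$.

Apply (4.2) with $U=V\cup F$. Here $\max_t\|v^t_U\|\le\|v^{k+1}\|$ and $\psi(|U|)\le\sqrt2\,\psi(|V|)$. Since $100\sqrt2\Lambda\delta\le1/2$, inequality (4.8) yields (4.7). Lemma 4.2 completes the proof. ∎

**Corollary 1.** Let $x^*$ be fixed, and let $\varrho$ be a known upper bound on the ratio of its largest to its smallest nonzero modulus. Let $s\ge s_0(2)$, and let $m\ge8C_0s\log(en/s)$ be even. Then $\lceil\log\varrho\rceil+\log^*s+7$ least squares solves recover $x^*$ with probability at least $1-2e^{-\sqrt s/3}$.

*Proof.* Split the rows into two halves and scale the data by $\sqrt2$. Run $\lceil\log\varrho\rceil$ steps of HTP on the first half, starting from the empty set. On the RIP event, (2.3) and (4.8) contract $\|v^k\|$ by the factor $4\delta\le1/e$ for any signal. The resulting set is independent of the second half and satisfies the hypothesis of Theorem 2 with $R=2$. Restart from it on the second half. ∎

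## 5 Two comparisons

### 5.1 The restricted isometry property is not enough

**Proposition 2.** For all integers $q\ge16$ and $r\ge3$, there is an instance with $s=1+q+\dots+q^r$ and $\|A^\top A-I\|\le4/\sqrt q$ that satisfies Assumption 1 with $R=4$, and on which Algorithm 1 needs $r+1>\log s/\log q$ steps.

*Proof.* Take $m=n=s$, $\theta=1$ and $l_i=u_i=4$. Split the indices into blocks $0,\dots,r$, where block $t$ has size $q^{r-t}$ and indicator vector $\mathbf 1_t$. Put $g_t:=\mathbf 1_t/\|\mathbf 1_t\|$. Define $A:=Q^{1/2}$, where
$$Q^{-1}:=I+q^{-1/2}\sum_{t<r}\big(g_tg_{t+1}^\top+g_{t+1}g_t^\top\big).$$
Then $\|Q^{-1}-I\|\le2/\sqrt q$, so $\|Q-I\|\le4/\sqrt q$. With $\mathbf 1_{-1}=\mathbf 1_{r+1}=0$, we have
$$Q^{-1}\mathbf 1_t=\mathbf 1_t+\mathbf 1_{t+1}+q^{-1}\mathbf 1_{t-1}.$$

Let $z^0$ have block values $2,\,0.9,\,1.1,\dots,1.1$, and put $x^*:=Q^{-1}z^0$. Its block values are
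$$c_0=2+\tfrac{0.9}q,\quad c_1=2.9+\tfrac{1.1}q,\quad c_2=2+\tfrac{1.1}q,\quad c_t=2.2+\tfrac{1.1}q\ \ (3\le t<r),\quad c_r=2.2 .$$
They lie in $[2,3)$, so Assumption 1 holds.

The first step sets block 1 to zero and frees all other blocks. Suppose that $x^t$ has block $t$ set to zero and all others free. Then $e^t=c_tQ^{-1}\mathbf 1_t$, and
$$z^t=x^*-c_t\mathbf 1_{t+1}-(c_t/q)\mathbf 1_{t-1}.$$
This vector has modulus below 1 on block $t+1$ and lies in $(1,3)$ elsewhere. So the missing block advances by one in each step, and $T=r+1$. ∎

Taking the direct sum with any RIP matrix, and extending $x^*$ by zero, gives examples with $m<n$.

### 5.2 The first-order method is slower to find the support

With $\tau=1$, PIHT [4] is Algorithm 1 with the linear solve replaced by $x_i^{k+1}=z_i^k$ for $i\in\Theta_k$.

**Proposition 3.** Under the hypotheses of Theorem 1, suppose that no $x_i^*$ lies on a bound. With probability at least $1-e^{-\sqrt s/3}$, the PIHT iterate $x^k$ vanishes somewhere on $S_*$ for every $k$ such that
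$$548R^2(23m/s)^k\le\log s. \tag{5.1}$$
In particular, for fixed $R$ and $m/s$, PIHT needs $\Omega(\log\log s)$ steps to find the support.

*Proof.* Let $e^k:=x^*-x^k$, and regard the iterate as the state $(\emptyset,e^k)$. Define the set $Z_{k+1}$ of wrongly classified indices from $z^k$ as in Section 2.2. Then $|e_i^{k+1}|\le2|w_i^k|$ and $\operatorname{supp}(e^{k+1})\subseteq S_*\cup Z_{k+1}$. On $\mathcal R$, the induction in Lemma 2.2 gives
$$|Z_{k+1}|\le\eta^{2k+2}s,\qquad\|w^k_{S_*}\|<\theta\sqrt s/2 .$$

The vector $e^k$ is determined by $e^t,Ae^t,Qe^t$ for $t<k$. So (3.2) describes the conditional law of $A$ with no tilt. Lemma 3.3 thus applies conditionally, with $I_*=S_*$, whenever the past determines a $k$-frame and a state. On $\mathcal R$ this is the case as long as $\dim E_k=k$.

Put $Z:=Z_{k+1}\cap S_*$. On $S_*\setminus Z$ we have $e^{k+1}=-w^k$, and $(E_{k+1})_{S_*}\subseteq H$. Therefore
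$$\|P_{k+1}e^{k+1}\|\ge\operatorname{dist}\big(w^k_{S_*},H+\mathbb R^Z\big)=\rho\operatorname{dist}\big(\omega,\Pi_L\mathbb R^Z\big).$$
Take a union bound over all subsets of $S_*$ of size at most $\eta^2s$. Except with probability $e^{-cs}$, the projection of $\omega$ onto $\Pi_L\mathbb R^Z$ has norm at most $1/2$. By (3.10),
$$\|P_{k+1}e^{k+1}\|^2\ge\frac s{23m}\|P_ke^k\|^2 .$$
By induction, $\dim E_k=k$ and $\|P_ke^k\|^2\ge4\theta^2s\,(s/(23m))^k$.

Now let $k+1$ satisfy (5.1), which implies $k\le K$. Apply Lemma 3.3(ii) with $y=(23m/s)^{k+1}$. It shows that $x^{k+1}$ vanishes somewhere on $S_*$. Summing the exceptional probabilities over $k\le K$ completes the proof. ∎

## 6 Conclusion

On noise-free Gaussian instances satisfying Assumption 1, the undamped subspace Newton iteration reaches the global minimizer of (1.1) in $\log^*m-\log^*(m/s)+O(1)$ steps, and this count is sharp. The upper bound also holds for hard thresholding pursuit. It cannot be derived from the RIP alone, and the corresponding first-order method does not achieve it. The main tool is Proposition 1, which controls the effect of earlier Newton steps at a cost independent of the dimension. Noisy data, signals whose entries accumulate at the bounds, and non-Gaussian matrices are not covered here.
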